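# A Dimension Ceiling for Network Recovery in Kernel Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ordinary differential equations (ODEs) are used to recover regulatory networks when the number of variables $p$ far exceeds the number of time points $n$. We ask how large $p$ can be for the most favorable system. We consider $R$ experiments on a unit time interval with Gaussian errors. Each equation has a bounded number of main effects and pairwise interactions, taken from a sufficiently large fixed Sobolev ball of integer order $\beta\ge2$. Let $p^*$ be the largest dimension at which an estimator that controls false edges over this class can recover even one network in which at least a third of the variables are regulators. For bounded $R$, we prove that $\log p^*\asymp n^{1/(2\beta+5)}$. For $R\le n^\alpha$ with $\alpha<1/(2\beta)$, $\log p^*$ is of order $(nR^5)^{1/(2\beta+5)}$ up to a factor $\log^2n$. For $R\ge n^{1/(2\beta)}$, it equals $R\exp\{\Theta(\sqrt{\log n})\}$. The impossibility result holds at every such system in the class, and two explicit constructions give the matching bounds.

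**Key Words:** High dimensionality; Information-theoretic lower bound; Metric entropy; Ordinary differential equations; Selection consistency.

## 1 Introduction

Systems of ODEs are a standard tool for learning which variables of a biological process regulate which others. The state $x(t)\in\mathbb R^p$ is followed in $R$ experiments with different initial conditions, and obeys

$$\dot x_j^{(r)}(t)=F_j\big(x^{(r)}(t)\big),\qquad t\in[0,1],\quad j=1,\dots,p,\quad r=1,\dots,R. \tag{1}$$

The data are

$$y_{ij}^{(r)}=x_j^{(r)}(t_i)+\epsilon_{ij}^{(r)},\qquad t_i=i/n,\quad i=1,\dots,n, \tag{2}$$

with independent $N(0,\sigma^2)$ errors. In the kernel ODE model of Dai and Li (2022), each $F_j$ is a sparse sum of main effects and pairwise interactions from a reproducing kernel Hilbert space (RKHS) of smoothness $\beta$. The network has an edge from $k$ to $j$ when $x_k$ enters $F_j$.

Three lines of work bear on the recovery of this network. The first gives sufficient conditions for selection consistency. For additive ODEs, Chen et al. (2017) allow $\log p$ of order $n^\alpha$ for any $\alpha<1$. Dai and Li (2022) include interactions, and their discussion of estimation error singles out an ultrahigh-dimensional regime, $\log p>\{n(\log n)^{2\beta}\}^{1/(2\beta+1)}$. Both selection theorems assume eigenvalue, incoherence and signal strength conditions. The second line concerns estimation. It includes the minimax lower bounds of Schötz and Siebel (2024) and Henneuse (2025), and the entropy bounds of Zhu and Mirzaei (2020) and Pan and Bölcskei (2026). The third shows that many random linear systems are exactly or practically unidentifiable from one trajectory (Qiu et al., 2022; Casolo et al., 2025).

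These works leave open how far the sufficient conditions can reach. In regression with bounded sparsity, a good design permits support recovery with $\log p$ of the order of the sample size (Wainwright, 2009). In an ODE, the system generates its own design, so a good design need not exist. A worst-case lower bound cannot settle this, because the sufficient conditions are meant to exclude the worst cases.

In this article, we study the best case. First, we prove an impossibility result that holds at every system with sufficiently many regulators. For one experiment and at least $p/3$ regulators, it applies once $\log p$ exceeds a multiple of $n^{1/(2\beta+5)}$, which covers the whole ultrahigh-dimensional regime above. Second, we construct a system that attains this order, and whose entire network is recovered without knowledge of its component functions. Third, we follow the ceiling as $R$ grows, and find a change of regime near $R=n^{1/(2\beta)}$.

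Our arguments use several known ideas. The balance between entropy and squared distance follows Yang and Barron (1999), and the second-moment bound for mixtures is classical (Ingster and Suslina, 2003). Our estimator combines multiscale residual checks (Davies and Kovac, 2001) with the intersection principle of Peters et al. (2016). Its analysis uses the weak form of the ODE, as in Brunel et al. (2014). To our knowledge, the ceiling, the entropy recursion behind it, and the two constructions are new.

Section 2 formulates the problem, and Section 3 presents the estimator. Section 4 states the main results, Section 5 describes the two constructions, and Section 6 concludes. The Appendix contains all proofs.

## 2 Network Recovery in Kernel ODE

### 2.1 Motivating example

A heuristic calculation suggests the answer for $R=1$. Suppose $\dot x_j=x_k$. Trajectories have smoothness $\beta+1$, and $x_j$ records the integral of $x_k$, which has smoothness $\beta+2$. At resolution $\delta$ there are only about $\exp\{\delta^{-1/(\beta+2)}\}$ such integrals. Choosing among $p$ candidates requires $n\delta^2\gtrsim\log p$. Together these give $\log p\lesssim n^{1/(2\beta+5)}$.

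This calculation misses two effects. Variables downstream of $x_j$ act as additional measurements of it, and there may be exponentially many of them. In the other direction, unknown components can absorb the difference between two candidates. If the system contains a clock $x_1(t)=t$, then $x_k=x_l+h(x_1)$, where $h$ is small whenever $x_k$ and $x_l$ are close. The edge from $k$ to $j$ is then ambiguous even without noise.

### 2.2 Model class

Fix integers $\beta\ge2$ and $s\ge2$, and constants $L,\sigma>0$. Let $\mathcal H$ be the Sobolev space on $\mathbb R$ with squared norm $\sum_{a\le\beta}\|g^{(a)}\|_2^2$. Up to equivalence of norms, this is a Matérn RKHS. The squared norm of $\mathcal H\otimes\mathcal H$ is $\sum_{a,b\le\beta}\|\partial_u^a\partial_v^bg\|_2^2$. We call $f$ *admissible* if

$$f(x)=\theta_0+\sum_k f_k(x_k)+\sum_{k<l}f_{kl}(x_k,x_l),\qquad f_k\in\mathcal H,\quad f_{kl}\in\mathcal H\otimes\mathcal H,$$

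where $|\theta_0|\le L$, at most $s$ components are nonzero, and each has norm at most $L$. The components vanish at infinity, so the decomposition is unique. Let $S(f)$ be the set of variables in the nonzero components. Then $|S(f)|\le d:=2s$.

A *system* $F$ consists of admissible $F_1,\dots,F_p$ and $R$ initial conditions in $[-L,L]^p$. Its network is $G(F)=\{(k,j):k\in S(F_j)\}$. A *regulator* is a variable with an edge to another variable, and $N(F)$ is the number of regulators. We write $x_j$ for the $R$-tuple of trajectories of variable $j$.

Throughout, $\kappa=1/(2\beta+5)$. Positive constants $c,C$, implied constants, and the meaning of "large $n$" depend only on $(\beta,s,L,\sigma)$ unless indicated otherwise.

### 2.3 The ceiling

An estimator that ignores the data can recover any one network, so a best-case question needs a validity requirement. We call $\widehat G$ *honest* if $\mathbb P_F\{\widehat G\not\subseteq G(F)\}\le1/4$ for every system $F$ of dimension $p$. The *ceiling* $p^*(n,R)$ is the supremum of those $p$ for which some honest $\widehat G$ and some system $F$ of dimension $p$ satisfy

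$$N(F)\ge p/3,\qquad \mathbb P_F\{\widehat G=G(F)\}\ge3/4 .$$

Our lower bound uses only very simple alternatives. Let $(k,j)$ be an edge with $k\neq j$, and let $l\notin S(F_j)\cup\{j\}$. The *rewiring* $(k,j,l)$ substitutes $x_l$ for $x_k$ in $F_j$. It leaves all component functions and initial conditions unchanged.

## 3 Estimation and Inference

Let $\mathcal B_m$ be the set of absolutely continuous $\phi$ on $[0,1]$ with $\|\phi\|_\infty\le1$ and $\|\dot\phi\|_2\le m$. For an array $e=(e_i^{(r)})$, define the seminorm

$$T_m(e)=\frac1{nR}\sum_{r=1}^R\ \sup_{\phi\in\mathcal B_m}\sum_{i=1}^ne_i^{(r)}\phi(t_i).$$

A system with trajectories $x'$ is *compatible* with the data if its residuals satisfy

$$T_m(y_j-x_j')<2\sigma\left\{\sqrt{\frac mn}+\sqrt{\frac{\log(pn)}{nR}}\right\}\qquad\text{for all } j\le p,\ m=1,\dots,n. \tag{3}$$

The estimator $\widehat G_0$ reports the edges shared by all compatible systems, and is empty if no system is compatible. It uses only the data and $(\beta,s,L,\sigma)$.

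For $R$-tuples of functions, write $\langle\phi,g\rangle=R^{-1}\sum_r\int_0^1\phi^{(r)}g^{(r)}dt$. A *test of scale $m$* is an $R$-tuple of $C^2$ functions that vanish at $0$ and $1$, and whose derivatives of order $q=0,1,2$ are bounded by $m^q$. Define the *margin*

$$\Delta_m(F)=\min_{(k,j)\in G(F)}\ \inf_{f:\,k\notin S(f)}\ \sup_\phi\ \big|\langle\phi,\dot x_j-f(x)\rangle\big|,$$

where $f$ is admissible and $\phi$ is a test of scale $m$.

**Proposition 1.** *Every system satisfies $\mathbb P_F\{\widehat G_0\not\subseteq G(F)\}\le1/n$. Moreover, there is a constant $C_0$ such that $\mathbb P_F\{\widehat G_0=G(F)\}\ge1-1/n$ whenever, for some integer $1\le m\le n$,*

$$\Delta_m(F)>C_0\,m\,\{m+R^{-1}\log(pn)\}^{1/2}n^{-1/2}. \tag{4}$$

The margin involves only the true trajectories. The error in the observed regulators is absorbed in $C_0$.

## 4 Theoretical Properties

We first count the distinguishable trajectories. Write $Iu(t)=\int_0^tu$, and for $R$-tuples define

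$$\|u\|_R^2=\frac1R\sum_{r=1}^R\|u^{(r)}\|_\infty^2,\qquad\rho(u,v)=\|I(u-v)\|_R .$$

Let $\mathcal U$ be the set of all tuples $x_j$, over all variables of all systems of all dimensions. Let $\mathcal E(\delta)$ be the logarithm of the smallest number of cells in a partition of $\mathcal U$ into sets of $\rho$-diameter at most $\delta$. Put

$$\Gamma=\inf_{\delta>0}\{\mathcal E(\delta)+nR\delta^2\},\qquad\Psi=\max\{(nR^5)^\kappa,R\}.$$

**Theorem 1** (Entropy of the trajectories). *For $n\ge3$ and $R\ge1$,*

$$\Gamma\le C\min\big\{Rn^\kappa,\ \Psi e^{C\sqrt{\log n}}\big\}.$$

*If $R\le n^\alpha$ with $\alpha<1/(2\beta)$, then also $\Gamma\le C_\alpha(nR^5)^\kappa\log^2n$.*

**Theorem 2** (Impossibility at every system). *There is a constant $C_1$ with the following property. Let $F$ be any system with $p\ge16$ whose number of regulators $N$ satisfies*

$$\log N\ge C_1\left(\Gamma+\frac{\log p}{\log\log p}\right). \tag{5}$$

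*(a) For every estimator $\widehat G$, some rewiring $\widetilde F$ of $F$ satisfies*

$$\mathbb P_F\{\widehat G\supseteq G(F)\}\le\mathbb P_{\widetilde F}\{\widehat G\not\subseteq G(\widetilde F)\}+N^{-1/4}.$$

*(b) There is an index $j$ such that, for every estimator $\widehat S_j$, some rewiring $\widetilde F$ of the $j$th equation satisfies $\mathbb P_{\widetilde F}\{\widehat S_j=S(\widetilde F_j)\}\le N^{-1/4}$.*

We add three remarks. First, the theorem assumes nothing about incoherence, signal strength, or the number of targets of a regulator. If $N\ge p^\varepsilon$ for a fixed $\varepsilon>0$, then (5) holds once $\log p\ge C_\varepsilon(\Gamma+1)$.

Second, part (b) does not involve honesty, and concerns one equation at a time, as does Theorem 5 of Dai and Li (2022). It does not contradict a conditional consistency theorem. It shows that, under (5), no sufficient condition for consistency can cover a system together with all its rewirings. Rewiring preserves additivity, so the same holds for additive ODEs.

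Third, some condition on $N$ is needed. A network with only two regulators can be recovered with $R=1$ and $\log p\asymp n$; see the end of Section A.4.

The next two theorems show that Theorem 2 is close to sharp. In both, $L\ge L_0$ for a constant $L_0$ that depends only on $\beta$.

**Theorem 3** (Recovery with few experiments). *Let $L\ge L_0$, let $n$ be large, and let $R\le cn^{1/(2\beta)}$. There is a system with $N(F)\ge p/3$ and $\log p\ge c(nR^5)^\kappa$ such that $\mathbb P_F\{\widehat G_0=G(F)\}\ge1-1/n$.*

**Theorem 4** (Recovery with many experiments). *Let $L\ge L_0$, let $n$ be large, and let $R\ge\log n$. There is a system with $N(F)\ge p/3$ and $\log p\ge Re^{c\sqrt{\log n}}$ such that $\mathbb P_F\{\widehat G_0=G(F)\}\ge1-1/n$.*

Combining these results gives the ceiling.

**Theorem 5** (The dimension ceiling). *Let $L\ge L_0$ and let $n$ be large. For every $R\ge1$,*

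$$c\,\Psi\le\log p^*(n,R)\le\Psi e^{C\sqrt{\log n}}.$$

*More precisely:*

*(a) If $R\le R_0$, then $\log p^*\asymp n^{1/(2\beta+5)}$, with constants that also depend on $R_0$.*

*(b) If $R\le n^\alpha$ with $\alpha<1/(2\beta)$, then $c(nR^5)^\kappa\le\log p^*\le C_\alpha(nR^5)^\kappa\log^2n$.*

*(c) If $R\ge n^{1/(2\beta)}$, then $Re^{c\sqrt{\log n}}\le\log p^*\le Re^{C\sqrt{\log n}}$.*

For the Matérn kernel in the simulations of Dai and Li (2022), $\beta=2$. With one experiment, $\log p^*$ is then of order $n^{1/9}$, whereas their ultrahigh-dimensional regime begins beyond $n^{1/5}$.

The two regimes arise in different ways. In (b), regulators are distinguished by their component functions. The sample sizes enter through $nR^5$, so a new experiment is worth much more than a finer time grid. In (c), regulators are distinguished by the initial conditions of their ancestors. Each experiment then contributes more than any power of $\log n$, but less than any power of $n$.

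## 5 Two Extremal Systems

In both constructions, each component is multiplied, in each of its arguments, by a fixed smooth cutoff that equals one on the range of the trajectories. This does not change the solutions.

### 5.1 A bouncing particle with a counter

Let $\psi$ be smooth, zero on $[0,1]$, positive and increasing on $(1,\infty)$, and such that $\psi(1-z)=-\psi(z)$. The *core*, which is the same in every experiment, is

$$\dot z=b,\qquad\dot b=-\psi(z),\qquad\dot w=-\tfrac1{16}\psi(z)1\{z<0\},\qquad(z,b,w)(0)=(0,8,0).$$

The particle $z$ sweeps $[0,1]$ at speed $8$ and bounces back at each end. The counter $w$ gains one unit at each left bounce. Replacing $\psi(1+u)$ by $\tau^{-1}\psi(1+u/\tau)$ for $u>0$, and symmetrically on the left, multiplies the duration of a bounce by $\tau$. We may therefore take this duration to be $1/8$. There are then four sweeps:

| Time | $[0,1/8]$ | $[2/8,3/8]$ | $[4/8,5/8]$ | $[6/8,7/8]$ |
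|---|---|---|---|---|
| $(b,w)$ | $(8,0)$ | $(-8,0)$ | $(8,1)$ | $(-8,1)$ |

Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$ and $|\varphi|\le1$. Fix $\chi\in C_c^\infty(-1/2,1/2)$ with $\chi(0)=1$. Given an integer $m$ and signs $\omega_{krq}$, put

$$\gamma=R^{-\beta}m^{-\beta-1},\qquad V_{kr}(z)=\sum_{q=0}^{m-1}\omega_{krq}\,\varphi(mz-q).$$

Add a constant variable $a$, equal to $r/R$ in experiment $r$. For $k=1,\dots,M$, add

$$\dot u_k=8\gamma\sum_{r=1}^RV_{kr}'(z)\,\chi(Ra-r),\qquad\dot v_k=u_kw,\qquad u_k(0)=v_k(0)=0.$$

When $R=1$, omit the factor $\chi$. The choice of $\gamma$ bounds all component norms by a constant that depends only on $\beta$. In experiment $r$,

$$u_k=\gamma\operatorname{sign}(b)V_{kr}(z),\qquad|v_k|\le\gamma/m. \tag{6}$$

Thus $\dot v_k$ is a three-way interaction of the core variables. Their pairwise interactions cannot reproduce it, which removes the clock ambiguity of Section 2.1.

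### 5.2 A cascade of summing trees

This system turns $2^\ell$ initial values into pulses in separate time slots, and merges them through $\ell$ levels. The merging attenuates the pulses by a factor $e^{-O(\ell^2)}$, which permits $\ell\asymp\sqrt{\log n}$.

*Labels.* Let $K=d+1$, let $i_0$ be the least integer with $2^{i_0}>d$, and take $\ell>i_0$. Put $\mathcal A_0=\dots=\mathcal A_{i_0}=\{1,\dots,M\}$, and write $a^-=a^+=a$ for labels at levels $1,\dots,i_0$. For $i_0<i\le\ell$, let $\mathcal A_i$ be the edge set of a bipartite graph on two copies of $\mathcal A_{i-1}$. We choose a graph with $\lceil|\mathcal A_{i-1}|^{1+1/K}\rceil$ edges and no cycle of length at most $K$, which exists for large $M$ by Lemma 2. The endpoints of $a\in\mathcal A_i$ are $a^-$ and $a^+$.

*Scales.* Here $\varphi$ is the probability density proportional to $\exp[-1/\{1-(4t-2)^2\}]$ on $(1/4,3/4)$. It obeys the standard bound $\|\varphi^{(\nu)}\|_\infty\le C^{\nu+1}(\nu!)^2$. Put

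$$m=(2K)^\ell,\qquad Q=\max_{\nu\le\ell+\beta+2}\|\varphi^{(\nu)}\|_\infty,$$

$$\varepsilon_0=(Qm^{\ell+3})^{-2},\qquad\lambda=Q^{-1}(\varepsilon_0/m)^\beta,\qquad\varepsilon=(\lambda m^{-\ell-3})^2.$$

The last three numbers are at least $e^{-C\ell^2}$.

*Equations.* There is a slow clock $z=\varepsilon_0t$. There is a constant *input* $u_{q,a}$ for each position $q\in\{0,\dots,2^\ell-1\}$ and each $a\in\mathcal A_0$. At level $i\le\ell$, there is a *tree variable* $x_{i,B,a}$ for each dyadic block $B$ of $2^i$ positions and each $a\in\mathcal A_i$. Writing $B^\pm$ for the halves of $B$, we set

$$\dot x_{0,\{q\},a}=\lambda\,\varphi^{(\ell+2)}(mz/\varepsilon_0-q)\,u_{q,a},\qquad\dot x_{i,B,a}=x_{i-1,B^-,a^-}+x_{i-1,B^+,a^+}.$$

Each variable at level $\ell$ has one further tree variable as its target, with $\dot x_{\ell+1,B,a}=x_{\ell,B,a}$. The choice of $\lambda$ bounds all component norms by a constant that depends only on $\beta$.

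*Experiments.* We use two groups of $R'=\lfloor R/2\rfloor$ experiments, and a family of nearly orthogonal *symbols* in $\{\pm1\}^{R'}$. In the first group, the values of $u_{q,a}$ form the vector $\varepsilon\xi_{q,a}$, where the $\xi_{q,a}$ are distinct symbols. In the second group, each tree variable at a level below $i_0$ starts at $\varepsilon$ times its own symbol. All other initial values are zero. In the first group, repeated integration gives

$$x_{i,B,a}(t)=\varepsilon\lambda m^{-i-1}\sum_{q\in B}\xi_{q,a(q)}\,\varphi^{(\ell+1-i)}(mt-q), \tag{7}$$

where $a(q)\in\mathcal A_0$ is the label of the level-zero ancestor at position $q$.

## 6 Conclusion and Discussion

We have shown that smoothness limits the size of a network that time-course data on a fixed interval can reveal, provided many of its variables are regulators. For a bounded number of experiments, the order of $\log p^*$ is exact. For growing $R$, two gaps remain: the factor $\log^2n$ in Theorem 5(b), and the constant in the exponent in Theorem 5(c).

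The extremal systems are engineered, and most of their trajectories have small amplitude. Typical systems may become unrecoverable at much smaller $p$. The estimator $\widehat G_0$ searches the whole model class, and we do not claim that it is computationally efficient or that a penalized estimator attains the ceiling. Growing sparsity and growing time horizons are not covered.

## Appendix A: Proofs

The proofs use two auxiliary lemmas, given in Section A.7.

### A.1 Proof of Proposition 1

**Step 1: The true system is compatible.** Split $(0,1]$ into $m$ equal intervals $J=(a_J,b_J]$. For one experiment and one variable, let $Y(t)=\sum_{a_J<t_i\le t}\epsilon_i$ when $t\in J$. For $\phi\in\mathcal B_m$,

$$\sum_i\epsilon_i\phi(t_i)=\sum_J\phi(b_J)Y(b_J)-\int_0^1Y\dot\phi\le\sum_J|Y(b_J)|+m\|Y\|_2 .$$

Each of the two terms on the right has expectation at most $\sigma\sqrt{nm}$. Hence $\mathbb E\,T_m(y_j-x_j)\le2\sigma\sqrt{m/n}$.

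The map $T_m$ is $(nR)^{-1/2}$-Lipschitz in the Euclidean norm. By Gaussian concentration, each inequality in (3) fails for the true system with probability at most $(pn)^{-2}$. The true system is therefore compatible with probability at least $1-1/n$, and on this event $\widehat G_0\subseteq G(F)$.

**Step 2: Compatible systems contain every true edge.** On the same event, let $F'$ be compatible, with trajectories $x'$. Put $\tau=\{m+R^{-1}\log(pn)\}^{1/2}n^{-1/2}$. The triangle inequality gives $T_m(x_k-x_k')\le C\tau$ for all $k$.

For $\phi\in\mathcal B_m$, the function $\phi\cdot(x_k-x_k')$ has total variation at most $Cm$ in each experiment. Its Riemann sum differs from its integral by at most $Cm/n\le C\tau$. Thus

$$|\langle\phi,x_k-x_k'\rangle|\le C\tau\qquad\text{for all }k\text{ and all }\phi\in\mathcal B_m^R. \tag{8}$$

Now let $\phi$ be a test of scale $m$. Integration by parts and Lemma 1(iii) give

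$$\langle\phi,\dot x_j-F_j'(x)\rangle=-\langle\dot\phi,x_j-x_j'\rangle+\sum_{k\in S(F_j')}\langle\phi\mu_k,x_k'-x_k\rangle .$$

Both $\dot\phi/m$ and $\phi\mu_k/C$ belong to $\mathcal B_m^R$. By (8), the left side is at most $C_0m\tau$ in absolute value. Under (4), $F'$ cannot omit an edge of $F$. ∎

### A.2 Proof of Theorem 1

We use two published bounds on the logarithm of the covering number in the supremum norm, at radius $\eta\le1$.

- For the unit ball of $H^k[0,1]$, it is $O(\eta^{-1/k})$ (Birman and Solomjak, 1967).
- For the unit ball of $\mathcal H\otimes\mathcal H$ restricted to a fixed square, it is $O\{\eta^{-1/\beta}\log^2(e/\eta)\}$.

The second follows, after a cutoff and periodization, from the bound $O\{k^{-\beta}(\log k)^{\beta+1/2}\}$ on the $k$th uniform entropy number of the bivariate periodic class (Belinsky, 1998; Dũng et al., 2018, Chapter 6).

**Step 1: A direct bound.** By Lemma 1(ii), each $Ix_j^{(r)}$ is bounded in $H^{\beta+2}[0,1]$. So $\mathcal E(\delta)\le CR\delta^{-1/(\beta+2)}$ for $\delta\le1$. Taking $\delta=n^{-(\beta+2)\kappa}$ gives $\Gamma\le CRn^\kappa$.

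**Step 2: A recursion.** We claim that there is $c_1\in(0,1]$ such that, for all $\delta\le1$ and integers $m\ge1$,

$$\mathcal E(\delta)\le d\,\mathcal E(c_1m\delta)+C\big\{Rm+(m^2\delta)^{-1/\beta}\big\}\log^2(e/\delta). \tag{9}$$

For each $u\in\mathcal U$, fix a representation $\dot u=f(\xi_1,\dots,\xi_d)$ with $f$ admissible on $\mathbb R^d$ and $\xi_k\in\mathcal U$. The same $f$ serves all $R$ experiments. Classify $u$ by three items:

1. the cells of $\xi_1,\dots,\xi_d$ in an optimal partition of diameter $c_1m\delta$;
2. the cell of $f$ in a partition of uniform diameter $\min(1,m^2\delta/3)$, on a cube containing all trajectories;
3. the values $Iu^{(r)}(q/m)$, for $0\le q\le m$ and $r\le R$, to precision $\delta/3$.

The logarithm of the number of classes is at most the right side of (9).

Let $u,u'$ lie in the same class. In each experiment, $I(u-u')$ is a linear function plus $Iv_1+I^2v_2$, where

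$$v_1=I\{f(\xi)-f(\xi')\},\qquad v_2=(f-f')(\xi').$$

Lemma 1(iii) gives $\|v_1\|_R\le Cc_1m\delta$, and item 2 gives $|v_2|\le m^2\delta/3$. Comparing $I(u-u')$ with its piecewise linear interpolant on the grid $\{q/m\}$, we get

$$\rho(u,u')\le\frac\delta3+\frac{\|v_1\|_R}m+\frac{\|v_2\|_R}{m^2}\le\delta$$

when $c_1$ is small. This proves (9).

**Step 3: Iteration.** Put $D=\Psi/R=\max\{1,(n/R^{2\beta})^\kappa\}$ and $\delta=\sqrt{D/n}$. Then $n^{-1/2}\le\delta\le1$ and $nR\delta^2=\Psi$. For $m\ge D$,

$$(m^2\delta)^{-1/\beta}\le(n/D^5)^{1/(2\beta)}\le RD.$$

Apply (9) repeatedly with the same $m$, until the radius reaches one, and then use $\mathcal E(1)\le CR$. If $(c_1m)^J\ge\sqrt n$, at most $J$ steps are needed, and

$$\mathcal E(\delta)\le Cd^JRm\log^2n .$$

The choice $m=\lceil De^{\sqrt{\log n}}/c_1\rceil$ allows $J=\lceil\sqrt{\log n}\rceil$, and gives $\Gamma\le C\Psi e^{C\sqrt{\log n}}$.

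If $R\le n^\alpha$, then $D\ge n^{\kappa(1-2\beta\alpha)}$. The choice $m=\lceil D/c_1\rceil$ then allows $J\le C_\alpha$, which gives the last assertion. ∎

### A.3 Proof of Theorem 2

Let $\Lambda$ bound the first partial derivatives of admissible functions. Put $A_{ik}=\Lambda1\{k\in S(F_i)\}$ and $\Omega=e^A$. The entries of $\Omega$ are nonnegative, and its row sums are at most $\bar\Omega=e^{d\Lambda}$.

**Step 1: The effect of a rewiring.** Let $\tilde x$ be the trajectories after the rewiring $(k,j,l)$. In one experiment, put $h=\|I\{\widetilde F_j(x)-F_j(x)\}\|_\infty$. Lemma 1(iii) gives $h\le C\|I(x_k-x_l)\|_\infty$, and Gronwall's inequality gives $\max_i\|\tilde x_i-x_i\|_\infty\le\bar\Omega h$.

The equations with $i\ne j$ are unchanged. So, for all $i$,

$$|\tilde x_i-x_i|(t)\le\bar\Omega h\,1\{i=j\}+\sum_{i'}A_{ii'}\int_0^t|\tilde x_{i'}-x_{i'}| .$$

Iterating this inequality and averaging over experiments yields $\|\tilde x_i-x_i\|_R\le C\rho(x_k,x_l)\,\Omega_{ij}$.

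Consider two rewirings, of equations $j$ and $j'$, each exchanging variables at $\rho$-distance at most $\delta$. Let $\mu,\mu'$ be the resulting shifts in the mean of the data, and let $Z,Z'$ be the likelihood ratios with respect to $\mathbb P_F$. By the Cauchy–Schwarz inequality,

$$\mathbb E_F(ZZ')=\exp(\mu^\top\mu'/\sigma^2)\le\exp\Big(CnR\delta^2\sum_i\Omega_{ij}\Omega_{ij'}\Big). \tag{10}$$

**Step 2: Many regulators have a target of small influence.** Call $j$ *light* if $\sum_i\Omega_{ij}\le4d\bar\Omega$. Call a regulator *exposed* if it has a light target other than itself. Let $N_e$ be the number of exposed regulators. Every non-regulator is light.

Let $q_0$ be the least positive integer with $p\sum_{q>q_0}(d\Lambda)^q/q!\le1$. Stirling's formula gives $q_0\le C\log p/\log\log p$.

Let $W_1$ be the set of regulators from which a non-regulator can be reached in at most $q_0$ steps. The last regulator on such a path is exposed. Since in-degrees are at most $d$, we have $|W_1|\le d^{q_0}N_e$.

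Let $W_2$ contain the other regulators. Splitting the rows of $\Omega$ into regulators and non-regulators gives

$$\sum_{j\in W_2}\sum_i\Omega_{ij}\le N\bar\Omega+p\sum_{q>q_0}\frac{(d\Lambda)^q}{q!}\le2N\bar\Omega .$$

So at most $N/(2d)$ members of $W_2$ fail to be light. Every unexposed regulator has a target that is not light, and hence $N-N_e\le d\{d^{q_0}N_e+N/(2d)\}$. Therefore

$$N_e\ge N/(4d^{q_0+1}). \tag{11}$$

**Step 3: Indistinguishability.** Choose $\delta$ with $\mathcal E(\delta)+nR\delta^2\le\Gamma+1$. By (5) and (11), for any fixed $C$ we can take $C_1$ so large that

$$N_e\ge N^{0.9},\qquad(2d+2)e^{\mathcal E(\delta)}\le N^{0.1},\qquad e^{CnR\delta^2}\le N^{0.1}.$$

Partition the exposed regulators into at most $e^{\mathcal E(\delta)}$ cells of $\rho$-diameter at most $\delta$. For each exposed $k$, fix a light target $j(k)\ne k$.

For (a), discard the cells with at most $d+1$ members. This leaves $M\ge N^{0.8}$ regulators. For each remaining $k$, choose $l(k)$ in its cell and outside $S(F_{j(k)})\cup\{j(k)\}$. Let $Z_k$ be the likelihood ratio of the rewiring $(k,j(k),l(k))$, and let $a_{kk'}\ge0$ be the exponent on the right side of (10).

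Each index equals $j(k')$ for at most $d$ values of $k'$. Since $j(k)$ is light,

$$\sum_{k'}a_{kk'}\le CnR\delta^2\,d\,\bar\Omega\sum_i\Omega_{ij(k)}\le CnR\delta^2 .$$

Using $\sum_{k'}(e^{a_{kk'}}-1)\le\exp(\sum_{k'}a_{kk'})$, we obtain

$$\operatorname{Var}_F\Big(M^{-1}\sum_kZ_k\Big)\le M^{-1}e^{CnR\delta^2}\le N^{-0.7}.$$

The uniform mixture of these rewirings is thus within $N^{-1/4}$ of $\mathbb P_F$ in total variation. Under each rewiring, the event $\widehat G\supseteq G(F)$ implies a false edge. This proves (a).

For (b), take $k$ in the largest cell and put $j=j(k)$. This cell supplies $M\ge N^{0.8}$ rewirings $(k,j,l)$, with likelihood ratios $Z_l$. By (10), $\mathbb E_FZ_l^2\le N^{0.1}$. Let $D_l$ be the event that $\widehat S_j$ is correct for the $l$th rewiring. These events are disjoint, so

$$\frac1M\sum_l\mathbb E_F(Z_l1_{D_l})\le\frac{N^{0.05}}M\sum_l\mathbb P_F(D_l)^{1/2}\le\frac{N^{0.05}}{\sqrt M}\le N^{-1/4}.$$

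This proves (b). ∎

### A.4 Proof of Theorem 3

We use the system of Section 5.1. We show that $\Delta_m(F)\ge c\gamma$ whenever $m$ exceeds a constant.

**Step 1: The signs.** For a sign array $\omega=(\omega_{rq})$, put $\tilde\omega_{rq}=\omega_{rq}-R^{-1}\sum_{r'}\omega_{r'q}$ if $R\ge2$, and $\tilde\omega=\omega$ if $R=1$. For random signs, $\|\tilde\omega\|_2^2/(Rm)$ lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ for at least a third of all arrays.

Let $\eta>0$ be a small constant, fixed in Step 2. Lemma 2(i) gives $M=\lceil e^{\eta^2Rm/2}/6\rceil$ arrays with

$$\|\tilde\omega_k\|_2^2\ge Rm/4,\qquad|\omega_k^\top\omega_l|\le\eta Rm\quad(k\ne l).$$

Each function $\phi$ below becomes a test of scale $m$ after multiplication by a fixed constant.

**Step 2: The edges into $v_k$.** Let $f$ omit $u_k$ or $w$. Take

$$\phi^{(r)}=\operatorname{sign}(b)\,(2w-1)\,V_{kr}(z),$$

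which is supported on the four sweeps. By (6), $\langle\phi,\dot v_k\rangle=\gamma\|\varphi\|_2^2/4$.

Replacing all $v_l$ by zero changes $f(x)$ by $O(\gamma/m)$. Parametrize each sweep by $z$, and consider the terms of $f$ in turn.

- A term without $w$ cancels between the sweeps with $w=0$ and $w=1$.
- A term in $w$ alone, or in $w$ and one of $z,a,v_l$, cancels between the two signs of $b$.
- A term in $(b,w)$ is constant on each sweep. It contributes zero because $\int V_{kr}=0$.
- A term $g(u_l,w)$ must have $l\ne k$. By Lemma 1(i), it equals $g(0,w)+\partial_1g(0,w)u_l+O(\gamma^{3/2})$. The first part contributes zero. The second contributes $O(\gamma\eta)$, because $R^{-1}\sum_r\int V_{kr}V_{lr}=\|\varphi\|_2^2\,\omega_k^\top\omega_l/(Rm)$.

Since $\gamma^{1/2}\le1/m$, we obtain

$$\langle\phi,\dot v_k-f(x)\rangle\ge\gamma\big(\|\varphi\|_2^2/4-C\eta-C/m\big)\ge c\gamma$$

for small $\eta$ and large $m$.

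**Step 3: The edges into $u_k$.** Take $\phi^{(r)}=\sum_q\tilde\omega_{krq}\varphi'(mz-q)$ on the first sweep, and zero elsewhere. Then

$$\langle\phi,\dot u_k\rangle=\gamma m\|\varphi'\|_2^2\,\|\tilde\omega_k\|_2^2/(Rm)\ge c\gamma m .$$

Replacing all $u_l$ and $v_l$ by zero changes $f(x)$ by $O(\gamma)$. If $f$ omits $z$, what remains is constant on the sweep, while each $\phi^{(r)}$ integrates to zero. If $R\ge2$ and $f$ omits $a$, what remains is the same in all experiments, while $\sum_r\phi^{(r)}=0$. In both cases $\langle\phi,\dot u_k-f(x)\rangle\ge\gamma(cm-C)$.

**Step 4: The edges of the core.** Again replace all $u_l$ and $v_l$ by zero. Within one experiment, an $f$ that omits a core variable becomes a function $g$ of the other two. It is bounded by $C$ and is $C$-Lipschitz. No such $g$ reproduces the relevant derivative exactly:

- The identity $\dot z=g(z,w)$ fails, because the first two sweeps visit the same points $(z,0)$ with opposite velocities.
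- If $\dot b=g(b,w)$, then $g(8,0)=0$. Uniqueness for Lipschitz ODEs forces $b\equiv8$ on $[0,3/8]$, which is false.
- If $\dot w=g(b,w)$, then the first bounce shows that $g(b,0)=0$ for all $|b|\le8$. Since $|b|\le8$ throughout, $|\dot w|\le C|w|$. This forces $w\equiv0$, which is false.

By the Arzelà–Ascoli theorem, the residuals over all such $g$ form a compact subset of $C[0,1]$ that excludes zero. This set does not depend on $n$, $R$ or $m$. The supremum of $|\int\phi h|$ over scalar tests $\phi$ of scale one is a continuous norm in $h$, so it is at least $c$ on this set. Choosing a test in each experiment gives a pairing of at least $c-C\gamma$. Together, Steps 2–4 give $\Delta_m(F)\ge c\gamma$.

**Step 5: The choice of $m$.** Take $m=\lfloor c_2(n/R^{2\beta})^\kappa\rfloor$. We have $p=2M+4$ and $N(F)\ge M+3$. For large $n$, $\log(pn)\le CRm$. Condition (4) then follows from

$$cR^{-\beta}m^{-\beta-1}>Cm^{3/2}n^{-1/2},$$

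which holds for small $c_2$. The restriction $R\le cn^{1/(2\beta)}$ makes $m$ large enough for Steps 2–4. Finally, $\log p\ge cRm\ge c(nR^5)^\kappa$, and Proposition 1 completes the proof. ∎

To justify the third remark after Theorem 2, take $R=1$ and let $m$ be a large constant. Keep only the core and $p-3$ copies of $u_1$. The only regulators are $z$ and $b$. Steps 3 and 4 bound the margin below by a constant, so (4) holds for large $n$ whenever $\log p\le cn$.

### A.5 Proof of Theorem 4

We use the system of Section 5.2, with $\ell=\lfloor c_3\sqrt{\log n}\rfloor$ and $M=\lfloor e^{c_4R}\rfloor$.

**Step 1: Preliminaries.** Apply Lemma 2(i) with $\eta=1/(2d+4)$, starting from the all-ones vector $\mathbf 1\in\mathbb R^{R'}$. Use the other vectors as symbols. For small $c_4$ and large $n$, there are at least $2^{\ell+1}M$ of them, because $R\ge\log n$. This is enough for each group of experiments.

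Take any collection of at most $d+3$ of these vectors. Its normalized Gram matrix has unit diagonal, and its absolute off-diagonal row sums are at most $1/2$. Hence each member $\xi$ has a *dual vector* $e$ in the span of the collection, with

$$\|e\|_\infty\le2,\qquad e^\top\xi=R',\qquad e\perp\text{ the other members}.$$

All tests below have the form $e^{(r)}g(mt-q)$ in one group of experiments, and vanish in the other experiments. We normalize pairings by $R'$, which changes them by a factor of at most three.

All variables other than $z$ are $O(\varepsilon)$. By Lemma 1(i), an admissible $f$ satisfies

$$f(x)=f(z,0)+\sum_{l\in S(f)\setminus\{z\}}\partial_lf(z,0)\,x_l+O(\varepsilon^{3/2}). \tag{12}$$

Neither $f(z,0)$ nor the coefficients depend on the experiment.

In the first group, tree variables are bounded by $\varepsilon\lambda Q$, and $\partial_lf(z,0)=\theta_l+O(\varepsilon_0^{1/2})$ with $\theta_l=\partial_lf(0,0)$. In that group we therefore replace the coefficients of the tree variables by the constants $\theta_l$. By the choice of $\varepsilon_0$ and $\varepsilon$, the total error in (12) is then $O(\varepsilon\lambda m^{-\ell-3})$.

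For each $\nu\ge0$, choose $g_\nu\in C_c^\infty(0,1)$ with $\int g_\nu=0$ and $g_\nu(t)=(-t)^\nu/\nu!$ on $[1/4,3/4]$. Its $C^2$ norm can be bounded uniformly in $\nu$. Integration by parts gives

$$\int g_\nu\varphi^{(\nu)}=1,\qquad\int g_\nu\varphi^{(\nu')}=0\ \ (\nu'>\nu),\qquad\Big|\int g_\nu\varphi^{(\nu')}\Big|\le1\ \ (\nu'<\nu). \tag{13}$$

Now fix an edge $(k,j)$ and an admissible $f$ that omits $k$.

**Step 2: Edges from levels $i<i_0$.** Use the second group. Let $e$ be dual to the symbol of $k$, and orthogonal to $\mathbf 1$, to the symbol of the other regulator of $j$, and to the symbols carried in this group by variables in $S(f)$. Take the test $e\,\varphi(mt)$.

On $[0,1/m]$, every variable other than $z$ equals its initial value plus $O(\varepsilon/m)$. By (12), the pairing with $\dot x_j-f(x)$ is

$$\varepsilon m^{-1}\{1+O(1/m)\}.$$

**Step 3: Edges from levels $i_0\le i\le\ell$.** Let $B$ be the block of $k$. Give the label of $k$ weight one. For each $l\in S(f)$ with the same level and block, give its label weight $-\theta_l$. This assigns weights $\vartheta_a$ to at most $K$ distinct labels in $\mathcal A_i$.

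We claim that there are a block $B'\subseteq B$ of $2^{i_0}$ positions and a label $a_*\in\mathcal A_0$ such that

$$\Big|\sum_{a:\,a(q)=a_*}\vartheta_a\Big|\ge K^{-\ell}\qquad\text{for every }q\in B'. \tag{14}$$

If $i>i_0$, the weighted labels are edges of a bipartite graph without cycles of length at most $K$. They therefore form a forest. Give each vertex the sum of the weights of its edges.

Remove an edge of largest absolute weight, and take the component of its left endpoint. In this component, the sum of the left vertex weights minus the sum of the right vertex weights equals the weight of the removed edge. The component has at most $K$ vertices, so one of them carries at least a fraction $1/K$ of that weight in absolute value.

Pass to the side containing this vertex, and to the corresponding half of the block. There are again at most $K$ weighted labels, now in $\mathcal A_{i-1}$. Repeat until level $i_0$, where $a(q)=a$ throughout the block. This proves (14).

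Since $|B'|>d$, we can choose $q\in B'$ with $u_{q,a_*}\notin S(f)$. Use the first group. Let $e$ be dual to $\xi_{q,a_*}$, and orthogonal to $\mathbf 1$, to the symbols of the inputs in $S(f)$, and to the other symbols $\xi_{q,a(q)}$ of the weighted labels. Take the test $e\,g_{\ell+1-i}(mt-q)$. On its support, $\dot x_j=x_k$. By (7), (12) and (13):

- the term $f(z,0)$ and the inputs contribute zero, by the choice of $e$;
- tree variables at levels below $i$ contribute zero;
- tree variables at levels above $i$, and the error in (12), contribute $O(\varepsilon\lambda m^{-i-3})$;
- tree variables at level $i$, including $k$, contribute $\varepsilon\lambda m^{-i-2}$ times the sum in (14).

Since $K^{-\ell}=2^\ell/m$, the pairing has absolute value at least $\varepsilon\lambda m^{-i-3}(2^\ell-C)$.

**Step 4: Edges into level zero.** Let $x_j=x_{0,\{q\},a}$. Use the first group and the test $e\,g_{\ell+2}(mt-q)$.

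If $f$ omits $u_{q,a}$, let $e$ be dual to $\xi_{q,a}$, and orthogonal to $\mathbf 1$ and to the symbols of the inputs in $S(f)$. If $f$ omits $z$, let $e=\xi_{q,a}$. In the latter case, $f(z,0)$ and the input terms in (12) are constant in time, and $\int g_{\ell+2}=0$. In both cases these terms contribute zero. By (7) and (13), the pairing is

$$\varepsilon\lambda m^{-1}\{1+O(1/m)\}.$$

**Step 5: Counting.** Steps 2–4 cover all edges, and their tests have scale $m$ up to a constant factor. For large $n$, they give $\Delta_m(F)\ge e^{-C\ell^2}$. This is at least $n^{-1/4}$ when $c_3$ is small.

Levels $\ell$ and $\ell+1$ each contain $|\mathcal A_\ell|$ variables. All other variables number at most $2^{\ell+2}|\mathcal A_{\ell-1}|\le|\mathcal A_\ell|$, because $M^{1/K}\ge2^{\ell+2}$ for large $n$. Hence $N(F)\ge|\mathcal A_\ell|\ge p/3$. Moreover,

$$(1+1/K)^{\ell-i_0}\log M\le\log p\le C2^\ell R .$$

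The left side is at least $Re^{c\sqrt{\log n}}$. By the right side and $m=n^{o(1)}$, the threshold in (4) is $n^{-1/2+o(1)}$, uniformly in $R$. Proposition 1 completes the proof. ∎

### A.6 Proof of Theorem 5

Suppose an honest estimator recovers a system with $N\ge p/3>16$, with probability at least $3/4$. Then (5) must fail, since otherwise Theorem 2(a) gives $3/4\le1/4+N^{-1/4}$. Hence $\log p\le C(\Gamma+1)$, and Theorem 1 gives all the upper bounds.

By Proposition 1, $\widehat G_0$ is honest for $n\ge4$. When $R\le cn^{1/(2\beta)}$, Theorem 3 gives $\log p^*\ge c\Psi$. For larger $R$, we have $\Psi\le CR$ and $R\ge\log n$, so Theorem 4 applies. This gives all the lower bounds. ∎

### A.7 Auxiliary lemmas

**Lemma 1.** *Let $f$ be admissible.*

*(i) We have $|f|+|\partial_kf|\le C$ and $|\partial_kf(x)-\partial_kf(x')|\le C\|x-x'\|_\infty^{1/2}$.*

*(ii) Every coordinate trajectory of every system has norm at most $C$ in $C^2[0,1]$ and in $H^{\beta+1}[0,1]$.*

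*(iii) If each coordinate of the curves $\xi$ and $\xi'$ is such a trajectory, then*

$$f(\xi)-f(\xi')=\sum_{k\in S(f)}\mu_k\cdot(\xi_k-\xi_k'),\qquad\|\mu_k\|_\infty+\|\dot\mu_k\|_2\le C.$$

*Consequently, $\|I\{f(\xi)-f(\xi')\}\|_\infty\le C\sum_{k\in S(f)}\|I(\xi_k-\xi_k')\|_\infty$.*

**Proof.** We treat an interaction $g(u,v)$; main effects are handled in the same way. By density, it suffices to prove the estimates for smooth, compactly supported $g$.

The inequality $\sup h^2\le\int(h^2+h'^2)$ on $\mathbb R$ gives

$$|\partial_u^a\partial_v^bg|\le\|g\|\quad(a,b\le\beta-1),\qquad\int G_a^2\le\|g\|^2\quad(a\le\beta),$$

where $G_a(u)=\sup_v|\partial_u^ag(u,v)|$. The same holds with $u$ and $v$ exchanged. Since $\beta\ge2$, these bounds and the Cauchy–Schwarz inequality give (i).

For $\zeta\in C^2[0,1]$, put $P(u)=\int_{-\infty}^uG_a^2$. Integration by parts gives

$$\int_0^1G_a(\zeta)^2\dot\zeta^2=\big[P(\zeta)\dot\zeta\big]_0^1-\int_0^1P(\zeta)\ddot\zeta\le\|g\|^2\big(2\|\dot\zeta\|_\infty+\|\ddot\zeta\|_\infty\big). \tag{15}$$

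Each $F_j$ involves at most $d$ variables and has bounded derivatives up to order $\beta-1$. Differentiating (1) repeatedly therefore bounds the trajectories in $C^\beta$.

In the $\beta$th time derivative of $g(x_k,x_l)$, all terms are bounded by $C\|g\|$ except $\partial_u^\beta g\cdot\dot x_k^\beta$ and $\partial_v^\beta g\cdot\dot x_l^\beta$. These two have $L_2$ norm at most $C\|g\|$ by (15). This proves (ii).

For (iii), take $\mu_k=\int_0^1\partial_kf\{\tau\xi+(1-\tau)\xi'\}\,d\tau$. The intermediate curves are bounded in $C^2$. Along such a curve $(\zeta_1,\zeta_2)$, the time derivative of $\partial_ug$ is $\partial_u^2g\cdot\dot\zeta_1+\partial_u\partial_vg\cdot\dot\zeta_2$. The first term is bounded in $L_2$ by (15), and the second is bounded uniformly. Minkowski's inequality gives the bound on $\mu_k$. The final assertion follows from $I(\mu h)=\mu\,Ih-I(\dot\mu\,Ih)$. ∎

The second lemma records the Gilbert–Varshamov argument and the deletion argument of Erdős (1959).

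**Lemma 2.** *(i) Let $0<\eta<1$. Any set containing at least a third of $\{\pm1\}^k$ has at least $e^{\eta^2k/2}/6$ members whose pairwise inner products are at most $\eta k$ in absolute value. One member may be prescribed.*

*(ii) For fixed $K\ge2$ and large $M$, there is a bipartite graph with $M$ vertices on each side, $\lceil M^{1+1/K}\rceil$ edges, and no cycle of length at most $K$.*

**Proof.** For (i), select vectors greedily. By Hoeffding's inequality, each selected vector excludes a fraction at most $2e^{-\eta^2k/2}$ of the cube.

For (ii), include each edge independently with probability $2M^{-1+1/K}$. The expected number of edges is $2M^{1+1/K}$. The expected number of cycles of length at most $K$ is at most $K2^KM$. For some outcome, deleting one edge from each such cycle leaves at least $\lceil M^{1+1/K}\rceil$ edges. Delete any surplus. ∎
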